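# Identification and Minimax Estimation of Sparsely Observed Network Models with Nonparametric Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many network data sets record only a few outcomes per agent, too few to match agents on their latent characteristics. We ask how sparse the data can be in a dyadic regression with $n$ agents whose fixed effects have unrestricted dimension and interact through an unknown function. Pairs are observed independently, with probabilities that may depend on the fixed effects, and the average degree is of order $\lambda$. We assume latent overlap and non-additive regressors of finite rank. Uniformly consistent estimation of the slope is then possible if and only if $\lambda\ge n^{-o(1)}$, so bounded degrees suffice. If the eigenvalues of the interaction kernel are $O(j^{-\alpha})$ with $\alpha>1/2$, we find the minimax rate for all $n^{-1}\le\lambda\le n^{1-\epsilon}$. It is $(\ln\ln n/\ln n)^{1+\alpha}$ for constant $\lambda$, and $1/(\sqrt\lambda\ln n)$ for $\lambda\ge(\ln n)^{2\alpha}$. If selection may depend jointly on covariates and fixed effects, uniform consistency at bounded degree is impossible.

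**Keywords:** network data, fixed effects, missing outcomes, minimax lower bounds

## 1 Introduction

Interaction data are usually incomplete. A worker meets few employers, and a researcher has few coauthors. Who meets whom also depends on characteristics that the econometrician does not see. Additive fixed effects can be differenced out of such data, but they exclude latent homophily and complementarities.

Zeleneev (2026) accommodates both by studying the model

$$Y_{ij}=W_{ij}'\beta_0+g(\xi_i,\xi_j)+\varepsilon_{ij},\qquad W_{ij}=w(X_i,X_j), \tag{1.1}$$

where $X_i$ is observed, $\xi_i$ is latent, and neither $g$ nor the dimension of $\xi_i$ is known. His estimator finds agents with similar $\xi$ by comparing their outcomes with common partners. His formal results concern complete networks. For incomplete ones, his Section 5.2 explains that the method needs many pairs of agents with a diverging number of common partners.

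This requirement is demanding. Suppose that pairs are observed independently with probability at most $\lambda/n$. The expected number of pairs with $k$ or more common partners is at most $n^2(\lambda^2/n)^k$, so the requirement fails whenever $\lambda\le n^{1/2-\epsilon}$. We ask whether this is a limit of the matching method or of the data.

We show that the limit of the data lies much lower, and we locate it. Our conditions, stated in Section 2, are that selection depends only on the latent characteristics, that their distributions overlap across covariate values, and that no combination of regressors is additive in the two agents. The lower bounds also take $w$ to have finite rank. Suppose the eigenvalues of the interaction kernel are $O(j^{-\alpha})$. This always holds with $\alpha=1/2$, and it holds with some $\alpha>1/2$ in Lipschitz models of any finite dimension. Define

$$K_n(\lambda)=\frac{\ln n}{\ln\left(2+(\ln n)^{2\alpha}/\lambda\right)},\qquad r_n(\lambda)=\frac{1}{K_n(\lambda)\left(\sqrt\lambda+K_n(\lambda)^{\alpha}\right)}. \tag{1.2}$$

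Our main result is that **$r_n(\lambda)$ is the minimax rate for $\beta_0$ when $\alpha>1/2$ and $n^{-1}\le\lambda\le n^{1-\epsilon}$**. The leading cases are as follows.

| Average degree | Order of $r_n(\lambda)$ |
|---|---|
| $(\ln n)^{2\alpha}\le\lambda\le n^{1-\epsilon}$ | $1/(\sqrt\lambda\,\ln n)$ |
| $\lambda$ constant | $(\ln\ln n/\ln n)^{1+\alpha}$ |
| $n^{-1}\le\lambda\le1/\ln n$ | $(\ln(1/\lambda)/\ln n)^{1+\alpha}$ |

The same conclusion holds for $\alpha=1/2$, except that for $1/\ln n<\lambda<\ln n$ our bounds may differ by a factor of order $(\ln\ln n)^{3/2}$.

Thus $\beta_0$ can be learned when a typical agent has a bounded number of outcomes, and even when most agents have none. However, no estimator attains a polynomial rate uniformly at bounded degree, and none is uniformly consistent with $n^{1-\epsilon}$ outcomes in total.

Our estimator does not try to recover anyone's fixed effect. At the true coefficient, overlap forces the residual kernel to annihilate certain functions that are correlated with the covariates. We detect this null space by multiplying residuals along long paths in the network. For the lower bound, we build two models with opposite signs of $\beta_0$ that differ only at the far end of a chain of weak latent factors.

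This paper relates to three literatures. The first treats nonparametric two-way heterogeneity in complete arrays. Besides Zeleneev (2026), which is the closest work, it includes Freeman and Weidner (2023) and Freeman and Kristensen (2026). Those two papers rely on pair-level variation in the regressors, which (1.1) lacks.

The second studies sparse matched data with a structured interaction function: additive in Jochmans and Weidner (2019), grouped in Bonhomme, Lamadon and Manresa (2019), and with one complementarity parameter in Crippa (2026). We leave $g$ nonparametric, at the price of modeling the sampling of pairs.

The third is sparse matrix estimation. Borgs, Chayes, Shah and Yu (2017) use paths to compare agents who share no partners, for kernels of fixed rank and degrees of at least $(\ln n)^{1+\epsilon}$. Khetan and Oh (2017) estimate spectral functionals from too few entries to complete the matrix. To our knowledge, none of these literatures gives either the threshold or the rate for $\beta_0$.

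Several of our tools are borrowed:

- Weights that cancel latent factors underlie synthetic control methods (Arkhangelsky et al., 2021).
- Sums over distinct indices as estimators of spectral moments appear in Kong and Valiant (2017), and self-avoiding walks appear in Hopkins and Steurer (2017).
- Pairing polynomial approximation with moment matching goes back to Lepski, Nemirovski and Spokoiny (1999). Thépaut and Verzelen (2021) apply it to matrices.
- Treating large eigenvalues separately from a Chebyshev polynomial is standard for conjugate gradients (Axelsson and Lindskog, 1986).
- Our chain resembles the tridiagonal worst case for gradient methods (Nesterov, 2004).

Section 2 presents the model and the identification argument. Section 3 constructs the estimator. Section 4 gives the upper and lower bounds. Section 5 considers more general selection. The appendix contains all proofs.

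## 2 Identification of the Sparsely Observed Model

### 2.1 The model

Write $Z_i=(X_i,\xi_i)$, with both components taking values in standard Borel spaces. The functions $w$, with values in $\mathbb R^p$, and $g$ are symmetric, and $w$ is known. Let $D_{ij}=D_{ji}$ indicate that $Y_{ij}=Y_{ji}$ is observed, with $D_{ii}=0$. Let $\lambda=\lambda_n\in[1/n,n]$ be known, put $\rho=\lambda/n$, and let $\mathcal B$ be the closed unit ball of $\mathbb R^p$.

**Assumption 1.**

(i) The $Z_i$ are i.i.d. with law $P$.

(ii) Given $\{Z_i\}$, the variables $\{\varepsilon_{ij},D_{ij}\}_{i<j}$ are mutually independent. The law of $\varepsilon_{ij}$ has mean zero and is a symmetric function of $(Z_i,Z_j)$. Also, $D_{ij}=1$ with probability $\rho\,\gamma(\xi_i,\xi_j)$, for an unknown symmetric $\gamma$ with values in $[0,1]$.

(iii) The data are $\{X_i\}$, $\{D_{ij}\}$ and $\{D_{ij}Y_{ij}\}$, with $Y_{ij}$ given by (1.1).

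(iv) $\|w\|\le1$, $\beta_0\in\mathcal B$, $\mathbb E[g(\xi_i,\xi_j)^2|Z_i]\le1$ and $\mathbb E[\varepsilon_{ij}^2|Z_i]\le1$ a.s.

The errors may be heteroskedastic and heavy tailed. Through $\gamma$, agents may sort on the same unobservables that determine their outcomes.

**Assumption 2.** $\kappa_w:=\min_{\|u\|=1}\mathbb E\,\mathrm{Var}\left(u'(W_{13}-W_{23})\,|\,X_1,X_2\right)>0$.

This says that no $u'w$ has the form $a(x)+a(x')$. It is the rank condition of the additive fixed effects regression.

Let $\bar\gamma(\xi)=\mathbb E[\gamma(\xi,\xi_j)]$, and fix $\eta\in(0,1)$.

**Assumption 3.**

(i) $\mathbb E[\bar\gamma(\xi_i)]\ge\eta$.

(ii) Some probability measure $\nu$ has a density $q(x,\cdot)$ with respect to $P_{\xi|X=x}$ for almost every $x$, and $\mathbb E[q(X,\xi)^2|X]\le1/\eta$ a.s.

(iii) Either $\gamma$ is constant or $\nu=P_\xi$.

Condition (i) makes the average degree of order $\lambda$. Conditions (ii) and (iii) express overlap. If $\gamma$ is constant, a common component suffices: $P_{\xi|X=x}\ge\eta\nu$ for all $x$. For general $\gamma$ and discrete $X$, it suffices that $\mathbb P(X=x|\xi)\ge\eta\,\mathbb P(X=x)$. The econometrician does not know $\nu$.

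For $b\in\mathcal B$, let $T_b$ be the self-adjoint integral operator on $L^2(P)$ with kernel

$$f_b(z,z')=\gamma(\xi,\xi')\left(g(\xi,\xi')+w(x,x')'(\beta_0-b)\right).$$

Order its eigenvalues $t_j(T_b)$ by decreasing absolute value. Fix $\alpha\ge1/2$ and $M\ge1$.

**Assumption 4.** $|t_j(T_b)|\le Mj^{-\alpha}$ for all $j\ge1$ and $b\in\mathcal B$.

**Remark 2.1.** Assumption 1 gives $\sum_jt_j^2\le9$, so Assumption 4 is automatic for $\alpha=1/2$ and $M\ge3$. Now let $\xi$ lie in a bounded subset of $\mathbb R^{d_\xi}$, let $g$ and $\gamma$ be Lipschitz, and let $w$ have finite rank. Rounding $\xi$ to $m$ cells approximates $f_b$ within $O(m^{-1/d_\xi})$ by a kernel of rank $O(m)$. Hence $\sum_{j>m}t_j^2=O(m^{-2/d_\xi})$, and Assumption 4 holds with $\alpha=1/2+1/d_\xi$ and some $M$.

We fix $(w,P_X,\eta,\alpha,M)$ and write $\mathcal P_n$ for the class of models satisfying Assumptions 1–4. Positive constants $c,C$ depend only on these five objects, and on $\epsilon$ where it appears.

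### 2.2 Identification of $\beta_0$: main insights

Take $e\in L^2(P_X)$ with mean zero. Put $a_e(z)=e(x)q(x,\xi)$ and $(We)(x)=\mathbb E[w(x,X)e(X)]$. Weighting by $q$ turns $P$ into $P_X\otimes\nu$, under which $X$ and $\xi$ are independent. The fixed effects therefore cancel:

$$T_ba_e=\bar\gamma\cdot(\beta_0-b)'We,\qquad \|a_e\|^2\le\|e\|^2/\eta. \tag{2.1}$$

We cannot compute $a_e$, but its existence has observable consequences. Consider the degree-weighted contrast

$$\psi(z)=\bar\gamma(\xi)\left(w(X_1,x)-w(X_2,x)\right).$$

At $b=\beta_0$, each $a_e$ lies in the null space of $T_b$, so $\psi$ has a component there. At $b\neq\beta_0$, (2.1) places $(\beta_0-b)'\psi$ in the closure of the range of $T_b$, which is orthogonal to the null space.

To quantify this, define for bounded Borel $\varphi$ the $p\times p$ matrix $S(\varphi,b)$ with entries $\mathbb E\langle\psi_l,\varphi(T_b)\psi_{l'}\rangle$, where the expectation is over $(X_1,X_2)$. Let $\kappa=\eta^3\kappa_w$.

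**Lemma 1.** *Under Assumptions 1–3, there is a constant $\Lambda\ge1$ such that:*

(i) *If $\varphi\ge0$ and $\varphi(0)=1$, then $\min_{\|u\|=1}u'S(\varphi,\beta_0)u\ge\kappa$.*

(ii) *If $r>0$, $\|b-\beta_0\|\ge\Lambda r$, and $0\le\varphi(t)\le\min\{1,r^2/t^2\}$ on the spectrum of $T_b$, then $\min_{\|u\|=1}u'S(\varphi,b)u\le\kappa/4$.*

Taking $\varphi$ to be the indicator of $\{0\}$ shows that $S$ determines $\beta_0$. In turn, $S$ is determined by its values at the monomials $t^k$. These are weighted expectations of products of residuals along paths with $k$ edges. When $\lambda$ is constant, the expected number of such paths is of order $n$ for each fixed $k$.

**Remark 2.2.** Our conditions and those of Zeleneev (2026) are not nested. We need no smoothness, and we do not need distinct values of $\xi$ to be separated as in his Assumption 4(ii)–(iii). He permits additive regressors and requires overlap only for some pairs of covariate values.

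## 3 Estimation of the Sparsely Observed Model

### 3.1 Path statistics

Take disjoint groups of agents $I_0,I_1,I_2$, each of size $N=\lfloor n/3\rfloor$. For $k,l\in I_0$ and $a\in\{1,2\}$, define

$$A_{kl}(b)=\frac{D_{kl}(Y_{kl}-W_{kl}'b)}{\rho},\qquad \hat\gamma_k^{(a)}=\frac1{N\rho}\sum_{i\in I_a}D_{ki},$$

$$\hat\Omega_{kl}=\frac{\hat\gamma_k^{(1)}\hat\gamma_l^{(2)}}{N^2}\sum_{i\in I_1}\sum_{j\in I_2}(W_{ik}-W_{jk})(W_{il}-W_{jl})'.$$

Let $\operatorname{sinc}x=\sin(x)/x$ and $F(s,b)=S(\operatorname{sinc}^2(s\,\cdot),b)$. Following the power series of $\operatorname{sinc}^2$, we estimate $F(s,b)$ by

$$\hat F(s,b)=\sum_{m\ge0}\frac{2(-1)^m(2s)^{2m}}{(2m+2)!\,N^{2m+1}}\sum_{k_0,\dots,k_{2m}}\hat\Omega_{k_0k_{2m}}\prod_{j=1}^{2m}A_{k_{j-1}k_j}(b).$$

The inner sum is over distinct agents in $I_0$, so the series is finite.

### 3.2 Estimation of $\beta_0$

The tuning parameters are a frequency $s>0$ and an odd integer $K$. Set $y=\min\{1,MsK^{-\alpha}\}$ and $H=(3/y)^{6K}$. For $\mathbf c\in\mathbb R^{3K}$, write $\varphi_{\mathbf c}(x)=\sum_{k=1}^{3K}c_k\operatorname{sinc}^2(kx)$, and let

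$$\mathcal A=\{\mathbf c:\ \varphi_{\mathbf c}\ge0,\ \varphi_{\mathbf c}(0)=1,\ \|\mathbf c\|_1\le H\}.$$

Let $s_j=2^{-j}s$. Let $J$ be the largest $j\ge0$ with $Ms_j\ge K^\alpha$, or $J=0$ if there is none. For $0\le j\le J$, define

$$\hat Q_j(b)=\min_{\mathbf c\in\mathcal A}\ \min_{\|u\|=1}\ \sum_{k=1}^{3K}c_k\,u'\hat F(ks_j,b)u.$$

This criterion estimates an upper bound on the squared size of the null-space component of $\psi$, in the direction where it is smallest. Minimizing over $\mathbf c$ lets it adapt to the unknown eigenvalues of $T_b$.

Put $\delta_j=y/(Ks_j)$. Let $\mathcal B_j$ be a maximal $\kappa\delta_j/(96H)$-separated subset of $\mathcal B$, and let $[b]_j$ be a point of $\mathcal B_j$ nearest to $b$. The estimator is

$$\hat\beta\in\arg\max_{b\in\mathcal B}\ \min_{0\le j\le J}\hat Q_j([b]_j).$$

Its purpose is to establish what is statistically attainable. We make no claim that it can be computed efficiently.

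## 4 Large Sample Theory

### 4.1 Rate of convergence for $\hat\beta$

Although $\hat F$ uses paths of all even lengths, its error can be controlled.

**Lemma 2.** *Under Assumption 1, if $n\ge3$, $b\in\mathcal B$ and $0<8s\le\sqrt N$, then*

$$\mathbb E\|\hat F(s,b)-F(s,b)\|^2\le C(1+\lambda^{-1})^2\,\frac{(1+s)^2}{n}\,e^{Cs/\sqrt\lambda}.$$

The exponent is linear in $s/\sqrt\lambda$. For $1\le\lambda\le n^{1-\epsilon}$, frequencies up to a small multiple of $\sqrt\lambda\ln n$ are therefore usable.

**Theorem 1.** *For all $n\ge3$, odd $K$ and $0<s\le\sqrt\lambda$,*

$$\sup_{\mathcal P_n}\mathbb P\left(\|\hat\beta-\beta_0\|>\frac{C}{K(s+K^\alpha)}\right)\le\frac{1+s^2}{n}\left(2+\frac{K^\alpha}{s}\right)^{CK}. \tag{4.1}$$

*In particular, if $\lambda\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, then $s=\sqrt\lambda$ and a suitable $K\asymp K_n(\lambda)$ give*

$$\sup_{\mathcal P_n}\mathbb P\left(\|\hat\beta-\beta_0\|>Cr_n(\lambda)\right)\to0.$$

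**Remark 4.1.** If $\lambda\to\infty$, take $K=1$ and let $s$ be a small multiple of $\sqrt\lambda$. Then (4.1) gives error $O(\lambda^{-1/2})$ at any prescribed confidence level. In a complete network this is $O(n^{-1/2})$ in every latent dimension. Under his conditions, Zeleneev (2026) obtains $(\ln n/n)^{1/(3d_\xi)}$ with heteroskedastic errors and discrete covariates.

### 4.2 Lower bound

Say that $w$ has *rank at most $R$* if its components are $w_l(x,x')=\phi(x)'\Omega_l\phi(x')$, with symmetric $\Omega_l$, $\phi(x)\in\mathbb R^R$ and $\|\phi\|\le1$. This covers every $X$ with finite support, and squared distances between bounded covariates.

Let $\underline r_n=(\ln n)^{-3/2}$ if $\alpha=1/2$ and $1/\ln n<\lambda<\ln n$. Let $\underline r_n=r_n(\lambda)$ in every other case.

**Theorem 2.** *Suppose that $w$ satisfies Assumption 2 and has rank at most $R$, and that $M\ge3R^\alpha$. For every sequence $\lambda_n\in[1/n,n]$,*

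$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\mathcal P_n}\ \mathbb P\left(\|\tilde\beta-\beta_0\|\ge c\,\underline r_n\right)\ge\frac12,$$

*where the infimum is over all estimators. The bound holds even within the subclass with $\gamma\equiv1$.*

**Corollary 1.** *Under the hypotheses of Theorem 2:*

(i) *If $\alpha>1/2$ and $\lambda_n\le n^{1-\epsilon}$, the minimax rate over $\mathcal P_n$ is $r_n(\lambda_n)$.*

(ii) *For every $\alpha\ge1/2$, an estimator that is consistent uniformly over $\mathcal P_n$ exists if and only if $\liminf_n\ln\lambda_n/\ln n\ge0$.*

We now describe the models behind Theorem 2. Let $\Omega=\Omega_1/\|\Omega_1\|$. For $\theta\in[0,\pi]$, put

$$\Gamma=I_2\otimes\Omega,\qquad \Gamma_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}\otimes\Omega.$$

Take $K\equiv1\pmod4$, $\tau>0$ and $\zeta=c_0/\sqrt K$, where $c_0\le1/4$ is a small constant. Agent $i$ has the observed vector $V_i^0=\zeta\,(1,0)'\otimes\phi(X_i)$ and latent vectors $V_i^1,\dots,V_i^K\in\mathbb R^{2R}$. The coordinates of the latent vectors are i.i.d., symmetric about zero and independent of $X_i$. The mean outcome is

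$$\mu^\theta_{ij}=\tau\sum_{k=1}^K(V_i^{k-1})'\Gamma V_j^k+\tau\sum_{k=1}^K(V_j^{k-1})'\Gamma V_i^k-\tau(V_i^K)'\Gamma_\theta V_j^K. \tag{4.2}$$

The covariates enter at one end of the chain, and $\theta$ enters at the other. Nevertheless, $\theta$ determines the sign of the covariate effect.

To see this, let $\theta\in\{0,\pi\}$ and $\varsigma=\cos\theta$. Define $a_0=1$, $a_1=\varsigma$ and $a_{k+1}=-a_{k-1}$. Then $a_{K-1}=\varsigma a_K$ and $\Gamma_\theta V_i^0=\varsigma\Gamma V_i^0$. Substitute $V_i^k=\xi_i^k+a_kV_i^0$, for $1\le k\le K$, into (4.2). All terms that mix $\xi$ and $V^0$ cancel, leaving

$$\mu^\theta_{ij}=\frac{\varsigma\,c_0^2\,\tau}{K\|\Omega_1\|}\,w_1(X_i,X_j)+\xi_i'B_\theta\xi_j. \tag{4.3}$$

Here $B_\theta$ is the $K\times K$ block matrix with $\tau\Gamma$ next to the diagonal, $-\tau\Gamma_\theta$ in the last diagonal position, and zeros elsewhere. It satisfies $\|B_\theta\|\le2\tau$.

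Thus $\theta=0$ and $\theta=\pi$ give two instances of (1.1) whose coefficients differ by order $\tau/K$. The appendix shows that, for suitable $K$ and $\tau$, the laws of the entire data set merge in total variation.

**Remark 4.2.** In these models $g$ is bilinear and uniformly Lipschitz on a bounded subset of $\mathbb R^{2RK}$. It is also uniformly bounded if $\lambda\ge(\ln n)^2$ or $\alpha>1$. The dimension is $O(\ln n)$, and it is bounded when $\lambda\le n^{-\epsilon}$. Where the dimension grows, Theorem 2 does not exclude faster rates for a fixed dimension, or under uniform versions of the separation conditions in Remark 2.2.

**Remark 4.3.** For $\lambda=n^{1-o(1)}$, Theorem 2 and Remark 4.1 place the minimax rate between $\lambda^{-1/2}/\ln n$ and $\lambda^{-1/2}$. We do not close this gap, nor the iterated-logarithm gap at $\alpha=1/2$.

## 5 Extension to General Selection

Assumption 1 excludes $X$ from the selection probability. The discussion in Zeleneev (2026, Section 5.2) allows selection on all of $Z$. At bounded degree, our positive results cannot be extended that far.

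**Theorem 3.** *Let $X_i$ and $\xi_i$ be independent uniform signs, and let $w(x,x')=xx'$. Impose Assumption 1, but allow $\gamma$ to be a function of $(Z_i,Z_j)$ with values in $[1/4,3/4]$. For every $n$, every $\lambda\le n$ and every estimator $\tilde\beta$, some such model satisfies*

$$\mathbb P\left(|\tilde\beta-\beta_0|\ge\frac1{16(1+\lambda)}\right)\ge0.4.$$

## References

Arkhangelsky, D., Athey, S., Hirshberg, D., Imbens, G. and Wager, S. (2021). Synthetic difference-in-differences. *American Economic Review* 111.

Axelsson, O. and Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik* 48.

Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44.

Bonhomme, S., Lamadon, T. and Manresa, E. (2019). A distributional framework for matched employer employee data. *Econometrica* 87.

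Borgs, C., Chayes, J., Shah, D. and Yu, C. L. (2017). Iterative collaborative filtering for sparse matrix estimation. arXiv:1712.00710.

Crippa, F. (2026). Complementarities in sparse two-sided interaction models. arXiv:2510.22884.

Freeman, H. and Kristensen, D. (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

Freeman, H. and Weidner, M. (2023). Linear panel regressions with two-way unobserved heterogeneity. *Journal of Econometrics* 237.

Hopkins, S. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87.

Khetan, A. and Oh, S. (2017). Spectrum estimation from a few entries. arXiv:1703.06327.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics* 45.

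Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields* 162.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Thépaut, S. and Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Assumption 3(iii) gives $\int\gamma(\xi,\xi')\,d\nu(\xi')=\bar\gamma(\xi)$. Together with $q\,dP=dP_X\,d\nu$ and $\mathbb Ee(X)=0$, this yields (2.1). It also gives $\int\bar\gamma\,d\nu=\mathbb E\bar\gamma\ge\eta$.

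*Part (i).* Condition on $(X_1,X_2)$, and let $e$ be the centered version of $u'(w(X_1,\cdot)-w(X_2,\cdot))$. Then $T_{\beta_0}a_e=0$ and

$$\langle u'\psi,a_e\rangle=\|e\|^2\int\bar\gamma\,d\nu\ge\eta\|e\|^2.$$

Since $\|a_e\|^2\le\|e\|^2/\eta$, the projection of $u'\psi$ on the null space of $T_{\beta_0}$ has squared norm at least $\eta^3\|e\|^2$. That squared norm is at most $\langle u'\psi,\varphi(T_{\beta_0})u'\psi\rangle$. Take expectations.

*Part (ii).* Let $u=(\beta_0-b)/\|\beta_0-b\|$, and let $(e_j)$ be an orthonormal basis of the mean-zero functions in $L^2(P_X)$. Put $h_j=\bar\gamma\,u'We_j$. Then $u'\psi=\sum_j(e_j(X_1)-e_j(X_2))h_j$, where the coefficients are orthogonal and have variance two. By (2.1), $h_j=T_ba_{e_j}/\|\beta_0-b\|$. Hence

$$u'S(\varphi,b)u=2\sum_j\langle h_j,\varphi(T_b)h_j\rangle\le2\sum_j\min\left\{\|We_j\|^2,\frac1{\eta\Lambda^2}\right\}.$$

As $\sum_j\|We_j\|^2\le1$, dominated convergence makes this at most $\kappa/4$ for large $\Lambda$. ∎

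### A.2 Proofs of the results of Section 4.1

#### A.2.1 Auxiliary lemmas

**Lemma A.1.** *Let $(Z_k,\psi_k,\tilde\psi_k)_{k\le N}$ be i.i.d. Given $Z_k$, let the real variables $\psi_k,\tilde\psi_k$ be independent, with means $h(Z_k),\tilde h(Z_k)$ and second moments at most one.*

*Let $A_{kl}=f(Z_k,Z_l)+e_{kl}$, with $f$ and $e$ symmetric. Given all the triples, let the $e_{kl}$, $k<l$, be independent and centered, with laws that are a symmetric function of $(Z_k,Z_l)$. Suppose that $\mathbb E[f(Z_k,Z_l)^2|Z_k]\le\sigma^2$ and $\mathbb E[e_{kl}^2|Z_k]\le\sigma^2/\rho$. Let $T$ have kernel $f$, and define*

$$\hat\Phi(s)=\sum_{L=1}^N\frac{(\mathrm is)^{L-1}}{L!\,N^L}\sum_{k_1,\dots,k_L\text{ distinct}}\psi_{k_1}A_{k_1k_2}\cdots A_{k_{L-1}k_L}\tilde\psi_{k_L}.$$

*If $0<\sigma s\le\sqrt N$, then for a universal $C$,*

$$\mathbb E\left|\hat\Phi(s)-\left\langle h,\frac{e^{\mathrm isT}-I}{\mathrm isT}\tilde h\right\rangle\right|^2\le\frac{C(1+\sigma s)^2}{N}\exp\left(\frac{2\sigma s}{\sqrt{N\rho}}\right).$$

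*Proof.* Regard $T$ as acting on functions of the whole triple. Put $\vartheta=\mathrm is/N$ and $U=I+\vartheta T$. Since $T$ is self-adjoint with $\|T\|\le\sigma$, we have $1\le\|U\|^{2N}\le\exp(\sigma^2s^2/N)\le3$.

*Step 1: the mean.* By the binomial theorem, $\mathbb E\hat\Phi=\langle h,\frac{U^N-I}{\mathrm isT}\tilde h\rangle$. Telescoping gives $|(1+\vartheta t)^N-e^{\mathrm ist}|\le s^2t^2/N$ for $|t|\le\sigma$. The bias is thus at most $\sigma s/N\le N^{-1/2}$.

*Step 2: a decomposition.* In each path, expand every $A$ as $f+e$. At each vertex $k$ that touches no $e$-edge, insert $I=\mathbb E_k+(I-\mathbb E_k)$, where $\mathbb E_k$ integrates out that vertex's triple. Call a vertex *marked* unless it receives $\mathbb E_k$. The terms with no marked vertex sum to $\mathbb E\hat\Phi$.

Fix the marked vertices $k_1,\dots,k_v$ in path order. Fix also the set $E\subseteq\{1,\dots,v-1\}$ of indices $j$ for which an $e$-edge joins $k_j$ to $k_{j+1}$. Let $l_0,\dots,l_v$ count the unmarked vertices in the successive gaps, so that $l_j=0$ for $j\in E$. Integrating out gap $j$ applies $T^{l_j}$.

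Write $L=v+\sum_jl_j$. Summing over the labels of the unmarked vertices gives the coefficient

$$\frac{\vartheta^{L-1}}{N\,v!}\,\frac{\binom NL}{\binom Nv},\qquad\text{where}\qquad\binom NL=\sum_{n_0+\dots+n_v=N-v}\ \prod_{j=0}^v\binom{n_j}{l_j}.$$

The last sum has $\binom Nv$ terms. We now sum over the $l_j$, using $\sum_l\binom{n_j}{l}(\vartheta T)^l=U^{n_j}$, and obtain

$$\hat\Phi-\mathbb E\hat\Phi=\sum_{v=1}^N\frac{\vartheta^{v-1}}{N\,v!}\sum_E\ \sum_{k_1,\dots,k_v\text{ distinct}}G_E(k_1,\dots,k_v). \tag{A.1}$$

Here $G_E$ is the average over $(n_0,\dots,n_v)$ of

$$\mathcal C\Big[(U^{n_0}\psi)_{k_1}\prod_{j\in E}e_{k_jk_{j+1}}\prod_{j\notin E,\ 0<j<v}\big(U^{n_j}f(Z_{k_j},\cdot)\big)(Z_{k_{j+1}})\ (U^{n_v}\tilde\psi)_{k_v}\Big],$$

and $\mathcal C$ applies $I-\mathbb E_k$ at each marked vertex that touches no $e$-edge.

*Step 3: a single term.* The map $\mathcal C$ is an $L^2$ contraction, so we may drop it. We integrate the squared modulus from right to left.

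We have $U^{n_v}\tilde\psi=\tilde\psi+\vartheta\sum_{j<n_v}TU^j\tilde\psi$. By Cauchy–Schwarz, the second term is a function of $Z$ bounded by $\sigma s\|U\|^{n_v}$. The last factor thus has second moment at most $(1+\sigma s)^2\|U\|^{2n_v}$ given $(Z_{k_v},\psi_{k_v})$.

Each $e$-edge then contributes at most $\sigma^2/\rho$. Each other interior gap contributes at most $\sigma^2\|U\|^{2n_j}$, and the first factor contributes at most $\|U\|^{2n_0}$. Therefore

$$\mathbb E|G_E|^2\le3(1+\sigma s)^2\sigma^{2(v-1)}\rho^{-|E|}.$$

*Step 4: summation.* Associate with each summand of (A.1) the graph formed by its marked vertices and its $e$-edges. Summands with different graphs are orthogonal. Indeed, either some $e_{kl}$ occurs in only one of them, or the edge sets agree and some centered isolated vertex occurs in only one.

A graph with $a=|E|$ edges consists of $m=v-a\ge1$ paths, so it arises from at most $2^mm!$ summands. Applying Cauchy–Schwarz within each graph gives

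$$\mathrm{Var}\,\hat\Phi\le\frac{3(1+\sigma s)^2}{N}\sum_{m\ge1,\,a\ge0}\frac{2^mm!\binom{v-1}{a}}{(v!)^2}\left(\frac{\sigma^2s^2}{N}\right)^{m-1}\left(\frac{\sigma^2s^2}{N\rho}\right)^{a},$$

with $v=m+a$. Finally, use $m!\binom{v-1}{a}/(v!)^2\le1/(m!\,(a!)^2)$, $\sigma^2s^2\le N$ and $\sum_ax^{2a}/(a!)^2\le e^{2x}$. ∎

**Lemma A.2.** *Under Assumption 4, for each $b\in\mathcal B$ and $j\le J$, some $\mathbf c\in\mathcal A$ satisfies $\varphi_{\mathbf c}(s_jt)\le\min\{1,\delta_j^2/t^2\}$ on the spectrum of $T_b$.*

*Proof.* The choice of $J$ ensures that $y=\min\{1,Ms_jK^{-\alpha}\}$ for every $j\le J$. Hence at most $K$ of the numbers $x_l=\sin(s_jt_l(T_b))$ exceed $y$ in absolute value. Define

$$p(x)=\frac{\sin(K\arcsin(x/y))}{Kx/y}\prod_{l:\,|x_l|>y}\left(1-\frac{x^2}{x_l^2}\right).$$

Since $K$ is odd, the numerator is, up to sign, the Chebyshev polynomial of degree $K$ evaluated at $x/y$. So $p$ is an even polynomial of degree below $3K$, with $p(0)=1$.

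On $[-y,y]$ we have $|p(x)|\le1$ and $|xp(x)|\le y/K$. Also, $p$ vanishes at every $x_l$ outside this interval. Thus $\varphi(x)=\operatorname{sinc}^2(x)\,p(\sin x)^2$ satisfies the required inequality, is nonnegative, and has $\varphi(0)=1$.

It remains to bound its coefficients. On $[-1,1]$ we have $|xp(x)|\le K^{-1}(2/y)^Ky^{-2K}$. Consequently,

$$x^2\varphi(x)=\sum_{k=0}^{3K}h_k\cos(2kx),\qquad|h_k|\le2K^{-2}4^Ky^{-6K}.$$

This function vanishes at zero, so it equals $-2\sum_{k\ge1}h_k\sin^2(kx)$. Hence $\varphi=\varphi_{\mathbf c}$ with $c_k=-2k^2h_k$, and $\|\mathbf c\|_1\le108K\,4^Ky^{-6K}\le H$. ∎

#### A.2.2 Proof of Lemma 2

Condition on the characteristics of the agents in $I_1\cup I_2$. Fix $i\in I_1$, $j\in I_2$ and a matrix entry $(l,l')$, and write $\Delta^{ij}=w(X_i,\cdot)-w(X_j,\cdot)$. The weights $\hat\gamma_k^{(1)}\Delta_l^{ij}(X_k)$ and $\hat\gamma_k^{(2)}\Delta_{l'}^{ij}(X_k)$ are independent given $Z_k$. Their conditional second moments are at most $4(1+5/\lambda)$. After rescaling them, Lemma A.1 applies to $A_{kl}(b)$ with $\sigma=4$.

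The $(l,l')$ entry of $\hat F(s,b)$ is the average over $(i,j)$ of $\int_0^12x\operatorname{Re}\hat\Phi(2xs)\,dx$. Also, $\int_0^12x\operatorname{sinc}(2xst)\,dx=\operatorname{sinc}^2(st)$. By Minkowski's inequality, this entry is within the claimed mean squared distance of

$$\frac1{N^2}\sum_{i,j}\left\langle\bar\gamma^{(1)}\Delta_l^{ij},\ \operatorname{sinc}^2(sT_b)\,\bar\gamma^{(2)}\Delta_{l'}^{ij}\right\rangle,\qquad\bar\gamma^{(a)}=\frac1N\sum_{i\in I_a}\gamma(\cdot,\xi_i).$$

Since $\mathbb E\|\bar\gamma^{(a)}-\bar\gamma\|^2\le1/N$, replacing both $\bar\gamma^{(a)}$ by $\bar\gamma$ costs $O(1/N)$ in mean square. What remains is a bounded two-sample U-statistic with mean $F(s,b)_{ll'}$ and variance $O(1/N)$. ∎

#### A.2.3 Proof of Theorem 1

We may assume $24Ks\le\sqrt N$, since otherwise the right side of (4.1) exceeds one for large $C$. Define $Q_j$ as $\hat Q_j$ with $F$ in place of $\hat F$. Lemmas 1 and A.2 give

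$$Q_j(\beta_0)\ge\kappa,\qquad Q_j(b)\le\kappa/4\quad\text{if }\|b-\beta_0\|\ge\Lambda\delta_j. \tag{A.2}$$

The function $\operatorname{sinc}^2(st)$ is a mixture of $\cos(vt)$ over $0\le v\le2s$. Moreover, $\|e^{\mathrm ivT_b}-e^{\mathrm ivT_{b'}}\|\le v\|T_b-T_{b'}\|\le v\|b-b'\|$. So $F(s,\cdot)$ is $8s$-Lipschitz, and $Q_j$ is Lipschitz with constant $24HKs_j\le24H/\delta_j$. It follows that $Q_j([\beta_0]_j)\ge3\kappa/4$.

Let $\mathcal B_J^*=\mathcal B_J$. For $j<J$, let $\mathcal B_j^*$ consist of the points of $\mathcal B_j$ within $(2\Lambda+3)\delta_j$ of $\beta_0$. Consider the event that $|\hat Q_j-Q_j|<\kappa/4$ on every $\mathcal B_j^*$. On this event, the objective at $\beta_0$ exceeds $\kappa/2$.

Suppose that $\|b-\beta_0\|\ge(\Lambda+1)\delta_0$, and take the largest $j\le J$ with $\|b-\beta_0\|\ge(\Lambda+1)\delta_j$. Since $\|b-[b]_j\|\le\delta_j$, we have $[b]_j\in\mathcal B_j^*$ and $\|[b]_j-\beta_0\|\ge\Lambda\delta_j$. By (A.2), the objective at $b$ is below $\kappa/2$. On the event, therefore,

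$$\|\hat\beta-\beta_0\|<(\Lambda+1)\delta_0\le\frac{C}{K(s+K^\alpha)}.$$

Since $\delta_J\ge K^{-1-\alpha}/2$, a volume bound gives $|\mathcal B_j^*|\le(CHK^{1+\alpha})^p$ for all $j$. Also,

$$|\hat Q_j(b)-Q_j(b)|\le H\max_{k\le3K}\|\hat F(ks_j,b)-F(ks_j,b)\|.$$

By Lemma 2, Markov's inequality and $s\le\sqrt\lambda$, the event fails with probability at most

$$C(HK^{1+\alpha})^p\,H^2K^3(1+\lambda^{-1})^2e^{CK}\,\frac1n\sum_{j\le J}(1+s_j)^2.$$

The sum is at most $C(1+s^2)$, because $J\le\log_2(1+Ms)$. The bounds $1/y\le1+K^\alpha/s$ and $\lambda^{-1}\le s^{-2}$ now give (4.1).

For the last claim, let $K$ be the largest odd integer not exceeding $c_1K_n(\lambda)$, where $c_1\le\ln2$. Then $K\le\ln n$, and

$$\ln(2+K^\alpha/\sqrt\lambda)\le2\ln\left(2+(\ln n)^{2\alpha}/\lambda\right).$$

The right side of (4.1) is at most $2n^{-\epsilon+2Cc_1}$, which tends to zero for small $c_1$.

If $c_1K_n(\lambda)<1$, take $K=1$. In this case $\lambda\le1$ for large $n$, so $r_n(\lambda)$ is bounded away from zero. The claim then follows from $\|\hat\beta-\beta_0\|\le2$. ∎

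### A.3 Proofs of the results of Section 4.2

Throughout, $\gamma\equiv1$ and $V_i=(V_i^1,\dots,V_i^K)$. We write $\mathbb P_\theta$ for the law of the data.

#### A.3.1 Auxiliary lemmas

We complete (4.2) in two ways.

- In the *Gaussian version*, the coordinates of $V_i$ and the errors $Y_{ij}-\mu_{ij}^\theta$ are independent standard normals.
- In the *bounded version*, the coordinates of $V_i$ have density $p_0(v)=\frac32(1-|v|)^2$ on $[-1,1]$. For each pair independently, $Y_{ij}$ is three times one of the three terms in (4.2), chosen uniformly.

In both versions, the conditional mean of $Y_{ij}$ is $\mu^\theta_{ij}$.

**Lemma A.3.** *In the Gaussian version, if $K\le7\ln n$, then*

$$\mathrm{TV}(\mathbb P_0,\mathbb P_\pi)\le n^{-1}+\sqrt n\left(C\tau\sqrt{\lambda+\ln n}\right)^K.$$

*Proof.* Condition on $(X,D)$, whose law does not depend on $\theta$. By Chernoff's inequality, all degrees are at most $C(\lambda+\ln n)$ outside an event of probability $1/n$. Assume that this degree bound holds.

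Let $Y$ denote the observed outcomes, and put $\mathcal E_{ij}=D_{ij}\varepsilon_{ij}$. Write $B=B_\theta$ and

$$\mu_{ij}^\theta=V_i'BV_j+h_i'V_j+h_j'V_i,$$

where $h_i$ has first block $\tau\Gamma V_i^0$ and is zero elsewhere.

*Step 1: two algebraic facts.* Let $\dot B=\partial_\theta B$ and $C_m=\dot BB^{m-1}$. The matrix $B_\theta$ is the conjugate of $B_0$ by $I_K\otimes O\otimes I_R$, where $O$ is the rotation by $\theta/2$. Hence $\operatorname{tr}B_\theta^m$ is constant in $\theta$. Next, $B^{m-1}h_l$ is supported on the first $m$ blocks, while $\dot B$ acts only on block $K$. Therefore

$$\operatorname{tr}C_m=0\quad(m\ge1),\qquad C_mh_l=0\quad(m<K). \tag{A.3}$$

*Step 2: integration by parts.* For an observed pair, let $\mathsf a_{jl}=\varepsilon_{jl}-\partial/\partial\varepsilon_{jl}$ be the Hermite raising operator. Given $Y$, the density of $V$ is proportional to

$$\exp\Big(-\tfrac12\sum_i\|V_i\|^2-\tfrac12\sum_{i<j}D_{ij}\varepsilon_{ij}^2\Big),\qquad\varepsilon_{ij}=Y_{ij}-\mu_{ij}^\theta.$$

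At fixed $Y$, the gradient of $\varepsilon_{jl}$ in $V_j$ is $-(BV_l+h_l)$. For any vector polynomial $\Psi(V,\varepsilon)$, integration by parts in $V_j$ thus gives

$$\mathbb E[V_j'\Psi\,|\,Y]=\mathbb E\Big[\operatorname{div}_{V_j}\Psi+\sum_lD_{jl}(BV_l+h_l)'\mathsf a_{jl}\Psi\ \Big|\ Y\Big], \tag{A.4}$$

where the divergence is taken at fixed $\varepsilon$.

*Step 3: moving the score along the chain.* Define

$$\mathcal E^{[1]}=\mathcal E,\qquad\mathcal E_{il}^{[m+1]}=\sum_jD_{jl}\,\mathsf a_{jl}\mathcal E_{ij}^{[m]},\qquad L_m=\sum_{i,j}\mathcal E_{ij}^{[m]}\,V_i'C_mV_j.$$

The score of $(V,Y)$ in $\theta$ is $L_1/2$, so the score of $Y$ is $\mathbb E[L_1|Y]/2$.

Apply (A.4) to $\Psi=\sum_i\mathcal E_{ij}^{[m]}C_m'V_i$, whose divergence is $\mathcal E_{jj}^{[m]}\operatorname{tr}C_m=0$. Sum over $j$ and use (A.3). This gives $\mathbb E[L_m|Y]=\mathbb E[L_{m+1}|Y]$ for all $m<K$. The score of $Y$ is therefore $\mathbb E[L_K|Y]/2$.

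*Step 4: the size of the score.* Given $\varepsilon$, $L_K$ is a quadratic form in a standard normal vector. Its matrix $\mathcal E^{[K]}\otimes C_K$ has trace zero. Hence

$$\mathbb EL_K^2\le2\|C_K\|_F^2\ \mathbb E\|\mathcal E^{[K]}\|_F^2,\qquad\|C_K\|_F\le\sqrt{2R}\,(2\tau)^K.$$

Each entry of $\mathcal E^{[K]}$ is obtained from that of $\mathcal E^K$ by replacing powers of the errors with monic Hermite polynomials. It is thus the orthogonal projection of that entry on the Hermite polynomials of total degree $K$. So

$$\mathbb E\|\mathcal E^{[K]}\|_F^2\le\mathbb E\|\mathcal E^K\|_F^2\le n\,\mathbb E\|\mathcal E\|^{2K}.$$

Theorem 1.1 of Bandeira and van Handel (2016) concerns a symmetric $n\times n$ matrix with independent $N(0,b_{ij}^2)$ entries on and above the diagonal. It bounds the expected norm by a universal constant times

$$\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\ln n}.$$

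Thus $\mathbb E\|\mathcal E\|\le C\sqrt{\lambda+\ln n}$. The norm is a $\sqrt2$-Lipschitz function of the errors, so Gaussian concentration and $K\le7\ln n$ give $\mathbb E\|\mathcal E\|^{2K}\le(C(\lambda+\ln n))^K$.

Finally, the conditional total variation distance is at most $\frac14\int_0^\pi(\mathbb E_\theta L_K^2)^{1/2}d\theta$. ∎

**Lemma A.4.** *In the bounded version, $\mathrm{TV}(\mathbb P_0,\mathbb P_\pi)\le n\lambda^K+\sum_{k\ge3}\lambda^k$.*

*Proof.* The right side bounds the probability that $D$ contains a cycle or a path with $K$ edges. Suppose it contains neither. Condition on $D$, on $X$, and on the term chosen for each pair. We show that the two conditional laws coincide.

Orient an edge as $i\to j$ if its chosen term is $\tau\sum_k(V_i^{k-1})'\Gamma V_j^k$. Call an edge *terminal* if its chosen term is the last one in (4.2). On each tree, choose integer heights $h(i)$ and signs $\chi(i)$ such that:

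- along $i\to j$, $h(j)=h(i)+1$ and $\chi(j)=\chi(i)$;
- along a terminal edge, $h(j)=h(i)$ and $\chi(j)=-\chi(i)$.

Multiply $V_i^k$ by $\chi(i)$ if $k-h(i)=K-h(j)$ for some $j$ in the same tree. Otherwise leave it unchanged.

No $V_i^0$ is affected, since that would require a height difference of $K$. By symmetry of $p_0$, the map preserves the law of the latent vectors. On an oriented edge, $V_i^{k-1}$ and $V_j^k$ receive the same sign, so the outcome is unchanged. On a terminal edge, the outcome changes sign. Since $\Gamma_\pi=-\Gamma_0$, the map carries the outcomes of one model to those of the other. ∎

#### A.3.2 Proof of Theorem 2

Write $\ell=\ln n$ and let $n$ be large. We construct two members of $\mathcal P_n$ with total variation distance $o(1)$ and coefficients at least $2c\,\underline r_n$ apart. The two-point testing bound then proves the theorem. By (4.3), the separation is of order $\tau/K$.

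In both cases below, $\tau\le c_1K^{-\alpha}$ for a small constant $c_1$, and $\mathbb E[\xi\xi']\preceq3I$. Hence $\beta_0\in\mathcal B$, and

$$\mathbb E[g(\xi_i,\xi_j)^2|Z_i]\le12\tau^2\|\xi_i\|^2. \tag{A.5}$$

The operator with kernel $g$ has rank at most $2RK$ and norm at most $6\tau$. The operator $T_b$ differs from it by rank at most $R$. So $|t_j(T_b)|$ is at most $3$ for $j\le R$, at most $6\tau$ for $R<j\le3RK$, and zero afterwards. Assumption 4 follows from $M\ge3R^\alpha$ when $c_1$ is small. It remains to check the moment bounds, overlap, and total variation.

*Case 1: $\lambda>1/\ell$.* Use the Gaussian version. Put $\bar\lambda=\lambda+\ell$. Let $K$ be the smallest integer congruent to $1$ modulo $4$ with $K\ge4K_n(\bar\lambda)$, so that $K\le7\ell$. Set

$$\tau=\frac{c_1}{\sqrt{\bar\lambda}+K^\alpha}.$$

With $x=\ell^{2\alpha}/\bar\lambda$ and $c_1$ small,

$$(C\tau\sqrt{\bar\lambda})^{-2}\ge(Cc_1)^{-2}\left(1+\frac{x}{\ln^{2\alpha}(2+x)}\right)\ge(2+x)^{1/2}.$$

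Thus $(C\tau\sqrt{\bar\lambda})^K\le(2+x)^{-K/4}\le1/n$, and Lemma A.3 gives total variation $o(1)$.

Given $X$, the vector $\xi$ is normal with identity covariance and a mean of norm at most $c_0$. Replace this conditional law by its normalized restriction to $\{\|\xi\|^2\le C_1\ell\}$. Choose $C_1$, depending only on $R$, so that the excluded probability is at most $n^{-2}$. This changes each law of the data by at most $1/n$ in total variation and leaves $\mathbb E[\xi\xi']\preceq3I$.

Since $\tau^2\ell\le c_1^2$, (A.5) now gives Assumption 1(iv). For $\nu=P_\xi$, convexity of the $\chi^2$ divergence gives

$$\mathbb E[q^2|X]\le(1-n^{-2})^{-2}e^{4c_0^2}\le1/\eta$$

when $c_0$ is small.

The separation is of order $r_n(\bar\lambda)$, which is of order $\underline r_n$:

- If $\lambda\ge\ell$, then $\lambda\le\bar\lambda\le2\lambda$.
- If $\lambda<\ell$ and $\alpha>1/2$, both $r_n(\lambda)$ and $r_n(\bar\lambda)$ are of order $(\ln\ell/\ell)^{1+\alpha}$.
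- If $\lambda<\ell$ and $\alpha=1/2$, then $r_n(\bar\lambda)\asymp\ell^{-3/2}$.

*Case 2: $\lambda\le1/\ell$.* Use the bounded version with $\tau=c_1K^{-\alpha}$. Let $K$ be the smallest integer congruent to $1$ modulo $4$ with $K\ge2\ell/\ln(1/\lambda)$. Lemma A.4 gives total variation $o(1)$. Since $\ell\le1/\lambda\le n$, we have $K\le CK_n(\lambda)$. The separation is therefore at least a constant times $r_n(\lambda)$.

Here $\mathbb E[\xi\xi']\preceq2I$ and $\|\xi\|^2\le CK$. Both (A.5) and $\mathbb E[Y_{ij}^2|Z_i]$ are at most $C\tau^2K\le Cc_1^2$, so Assumption 1(iv) holds.

For overlap, let the coordinates under $\nu$ be i.i.d., with density proportional to $p_0$ on $I=[-1+2\zeta,1-2\zeta]$. Given $X$, the coordinates of $\xi$ are independent. Each has a density $p_t=p_0(\cdot-t)$ with $|t|\le\zeta$. On $I$, we have $p_t\ge p_0/4$ and $|p_0-p_t|(v)\le4\zeta(1-|v|)$. Also, $p_0$ and $p_t$ each give $I$ mass at least $1-27\zeta^3$. Therefore

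$$\int_I\frac{p_0^2}{p_t}=\int_I\frac{(p_0-p_t)^2}{p_t}+2\int_Ip_0-\int_Ip_t\le1+C\zeta^2.$$

Normalizing and multiplying over coordinates gives

$$\mathbb E[q^2|X]\le(1+C\zeta^2)^{2RK}\le e^{2CRc_0^2}\le1/\eta$$

for small $c_0$. ∎

#### A.3.3 Proof of Corollary 1

Part (i) combines Theorems 1 and 2.

For part (ii), suppose first that $\liminf\ln\lambda_n/\ln n\ge0$. Take $s=\min\{1,\sqrt\lambda\}$, so that $\ln(1/s)=o(\ln n)$. Let $K\to\infty$ slowly enough that $K\ln(2+K^\alpha/s)=o(\ln n)$. Then (4.1) gives uniform consistency.

Otherwise, $\lambda_n\le n^{-\epsilon}$ along a subsequence, for some $\epsilon>0$. Along it, $K_n(\lambda_n)\le1/\epsilon$, so $\underline r_n$ is bounded away from zero. Theorem 2 rules out uniform consistency. ∎

### A.4 Proof of Theorem 3

We use the second moment method, as Mossel, Neeman and Sly (2015) do for block models. Let $a^2=1/(8(1+\lambda))$ and $\varrho=\rho/2$. For a given pair, write $x=X_iX_j$ and $z=\xi_i\xi_j$. Consider two models with $Y_{ij}\in\{-1,1\}$.

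- In the first, $\gamma=1/2$ and $\mathbb E[Y_{ij}|Z_i,Z_j]=0$, so $\beta_0=0$.
- In the second, $\gamma=(1+axz)/2$ and $\mathbb E[Y_{ij}|Z_i,Z_j]=a^2x-az$, so $\beta_0=a^2$.

Given the characteristics, a pair observed with outcome $y$ has likelihood ratio

$$(1+axz)\left(1+y(a^2x-az)\right)=1+z\left(ax-a(1-a^2)y\right).$$

An unobserved pair has likelihood ratio $1-z\,ax\varrho/(1-\varrho)$. In either case the ratio is $1+\xi_i\xi_jU_{ij}$, where $U_{ij}$ is a function of the data.

Under the first model and given $X$, the $U_{ij}$ are independent and centered. Their common variance $v$ is at most $3a^2\varrho$, so $nv\le3/16$. The coordinatewise product of two independent copies of $(\xi_i)$ is again a vector of uniform signs. Hence

$$1+\chi^2=\mathbb E\prod_{i<j}(1+v\xi_i\xi_j)\le\mathbb E\exp\Big(\frac v2\Big(\sum_i\xi_i\Big)^2\Big)\le(1-nv)^{-1/2}<1.11.$$

The total variation distance is thus below $0.2$. Under one of the two models, any estimator errs by at least $a^2/2$ with probability at least $0.4$. ∎
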